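\documentclass[final]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bLa}{\mathbf{\Lambda}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Pooling Queues Through Interference: A Spectral Latency Law for Homogeneous Multicell Massive MIMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a massive MIMO uplink, a user that raises its power to recover from decoding errors causes errors for other users. We determine the minimum latency of this coupled system near capacity, up to constant factors. The setting is a homogeneous multicell network with symmetric interference, a sufficiently large array, outage-based decoding, retransmissions and average power constraints. Let $\delta$ be the gap between a user's arrival rate and its capacity, and let $\omega_1,\dots,\omega_K$ be the eigenvalues of the interference Laplacian of the $K$ users. For small $\delta$, the minimum average latency over all causal power and rate policies has order $\frac1K\sum_i[\delta(\omega_i+\delta)]^{-1/2}$. The constants do not depend on the number of cells, their layout or the noise fraction. Rate adaptation at constant power incurs latency of order at least $1/\delta$. In contrast, the optimum is of order $\delta^{-1/2}$ in a large planar network and $\delta^{-1/2}\log(1/\delta)$ along a long interference-limited line of cells. In large planar networks, a decentralized rule driven by each user's own arrivals and ACK/NACK bits is within a factor $O(\log^2(1/\delta))$ of the centralized optimum.
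\end{abstract}

\section{Introduction}
Massive MIMO is expected to carry low-latency traffic for many users on the same time-frequency resources. A packet is delayed by its own decoding errors and by the backlog that earlier errors have left behind. Du, Sun, Shroff and Sabharwal~\cite{du} studied this tradeoff for one user. They extended their design to many users by charging each user a worst-case interference level.

That extension leaves the network problem open. Interference depends on the other users' powers, which depend on their queues, which in turn depend on interference. The authors of~\cite{du} describe the coupled problem with local knowledge as apparently intractable, and they name multicell control as future work. Two questions arise. What is the smallest latency that a network can achieve? How much of it is lost when users cannot see each other's queues?

We show that the coupling can be used to reduce latency. A user with a short queue can lower its power and thereby lend service to its neighbors. The transfer is of first order in the power change, while the total throughput lost is of second order. Service can thus travel across cells that never exchange data. How cheaply it travels is determined by the spectrum of the interference matrix.

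We use the physical layer of~\cite{du} with the actual interference in place of its worst case. The network is assumed homogeneous, with symmetric cell-to-cell gains and a large enough array. The capacity gap $\delta$ is assumed small. Our contributions are as follows.
\begin{itemize}
\item We prove that every causal policy, centralized or not, has average latency at least a constant times
\begin{equation}
\frac1K\sum_{i=1}^K\frac{1}{\sqrt{\delta(\omega_i+\delta)}},\label{eq:law}
\end{equation}
where $\omega_i$ are the eigenvalues of the interference Laplacian. This holds even for constant arrivals, where retransmissions are the only source of randomness.
\item We construct a centralized policy that attains~\eqref{eq:law} up to a constant. Both constants are uniform in the network size, the topology and the noise fraction. The law therefore covers every joint scaling of size and load near capacity. For an interference-limited planar network it reads $\delta^{-1/2}+1/(K\delta)$.
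\item We analyze a decentralized policy in which each user steps its power up on NACK and down on ACK. In large planar networks it is optimal up to a factor $O(\log^2(1/\delta))$.
\end{itemize}

{\sl Related Work:}
A single queue has delay of order $1/\delta$ near capacity~\cite{kingman}. Heavy-traffic theory extends this to networks of fixed size, which behave as one pooled queue under suitable conditions~\cite{stolyar,es}. Berry and Gallager~\cite{bg} showed that adapting power under an average constraint gives a square-root law for one link, and Neely~\cite{neely} extended it to downlinks. Their upper and lower bounds differ by a logarithmic factor. Pooling and the square-root law appear as two extremes of~\eqref{eq:law}.

For large networks with local interference, Sankararaman, Baccelli and Foss~\cite{sbf} found a mean queue length of order $1/\delta$ under a fixed service rule that is linear in the signal-to-interference ratio. Shneer and Stolyar~\cite{ss} proved stability and moment bounds for utility-maximizing rules. These works do not minimize delay over policies.

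The closest method is that of Kanoria, Montanari, Tse and Zhang~\cite{kmtz}. They apply linear-quadratic control to energy storage on grids, and prove asymptotic optimality for simple topologies; see also~\cite{bpd}. Each layer of our controller is a design of this type. We combine layers to avoid the logarithmic loss caused by Gaussian tails. Our lower bound is a drift argument whose test function borrows from semigroup Littlewood--Paley theory~\cite{stein}. Our decentralized rule is a variant of outer-loop power control~\cite{skh}, and the new element is its latency guarantee. We know of no earlier matching latency bounds that are uniform over interference topologies.

Section~\ref{sec:model} presents the model. Section~\ref{sec:opt} establishes the latency law, and Section~\ref{sec:dec} treats decentralized control. Section~\ref{sec:layouts} evaluates the results for standard layouts, and Section~\ref{sec:con} concludes.

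{\sl Notations:} Matrices are in boldface and $\one$ is the all-ones vector. Scalar functions act on vectors entrywise, and on symmetric matrices through their eigenvalues. We write $\|\cdot\|$ for the Euclidean norm and $\rms{X}=(E[X^2])^{1/2}$. The letters $c,C$ denote positive constants that may change between lines, and $f\asymp f'$ means $cf'\le f\le Cf'$. Logarithms are natural.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
There are $n$ cells, each with an $M$-antenna base-station and $U$ users, so $K=nU$. Time is divided into frames. Each frame ends with error-free ACK/NACK feedback.

\subsubsection{Physical Layer Model}
In each frame, User $k$ selects a power $p_k\ge0$, in units of its average power budget. It also selects a code rate $r_k\ge 0$, in nats per symbol. Let $m_\ell$ be the mean power of the users in Cell $\ell$. The normalized SINR of a user $k$ in that cell is
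\begin{equation}
\sigma_k=\frac{p_k}{\nu+\sum_{\ell'}W_{\ell\ell'}m_{\ell'}},\qquad \nu+\sum_{\ell'}W_{\ell\ell'}=1.\label{eq:sinr}
\end{equation}
Thus $\sigma_k=1$ when $p=\one$. The noise fraction $\nu\in(0,1)$ is the share of thermal noise in the interference-plus-noise at that point. The block is decoded, written $1_k=1$, if and only if
\begin{equation}
r_k\le\log(\Gamma\sigma_k\eta_k).\label{eq:outage}
\end{equation}
Here $\Gamma$ is proportional to $M$, and $\eta_k$ is the effective channel gain.

This is the zero-forcing outage model of~\cite[Sec.~V]{du}. The diagonal of $\bW$ represents interference from channel estimation error. The other entries replace the constant inter-cell interference of~\cite{du} by a Wyner-type model~\cite{wyner}. We make the following assumptions.

{\sl (A1) Homogeneity.} The matrix $\bW$ is symmetric and nonnegative, and $W_{\ell\ell}\ge\beta$ for a constant $\beta\in(0,1/2]$. Any cell can be mapped to any other by a permutation that preserves $\bW$.

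{\sl (A2) Fading.} The gain vectors of the cells are i.i.d. across cells and frames. Within a cell the gains are exchangeable, and their joint density is bounded away from zero on compact subsets of $(0,\infty)^U$. The density of $\log\eta_k$ is log-concave and continuously differentiable.

The Rayleigh model of~\cite{du} satisfies (A2) for $M\ge U$. There, $\eta_k$ is a geometric mean over subcarriers of independent Gamma variables. These are scaled reciprocals of the diagonal entries of inverse Wishart matrices, which have positive continuous densities.

Let $B_{kk'}=W_{\ell\ell'}/U$ for $k$ in Cell $\ell$ and $k'$ in Cell $\ell'$. The {\sl interference Laplacian} is
\[
\bL=\bI-\bB .
\]
Its eigenvalues $\omega_1,\dots,\omega_K$ lie in $[\nu,2]$, and $\bL\one=\nu\one$. By (A1), every function of $\bL$ has a constant diagonal.

\subsubsection{Buffer Dynamics with Retransmission}
The arrivals $A_k(t)\in[0,A_{\max}]$ have mean $\lambda$. They are i.i.d. across users and frames and independent of the gains. Constant arrivals are allowed. Buffers are infinite and initially empty. A block is padded if the queue is shorter than $r_k$. The receiver discards failed blocks, and their data stay in the queue:
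\begin{equation}
q_k(t+1)=\left[q_k(t)-r_k(t)1_k(t)\right]^++A_k(t).\label{eq:queue}
\end{equation}

\subsubsection{Nominal Operating Point}
The largest goodput at nominal powers is
\[
g=\max_{r>0}\ r\,\Prob[r\le\log(\Gamma\eta_k)].
\]
Let $r^*$ be the maximizer and $\epsilon^*$ its block error rate. Put $s=1-\epsilon^*=g/r^*$, and let $\epsilon_{\max}$ be the largest block error rate allowed.

{\sl (A3) Large array.} We have $r^*\ge1/\beta$ and $\epsilon^*<\epsilon_{\max}$.

In the Rayleigh model $r^*\to\infty$ and $\epsilon^*\to0$ as $M\to\infty$, so (A3) holds for all large $M$. Our results will show that $g$ is the per-user capacity of the model. The {\sl capacity gap} is $\delta=g-\lambda>0$.

\subsection{Multicell Latency Minimization Problem}
A policy selects $p(t)$ and $r(t)$, possibly at random. It may use all past arrivals, gains and decisions in the network, but not the gains or arrivals of Frame $t$. Following Little's law, we solve
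\begin{subequations}\label{eq:problem}
\begin{align}
\inf\quad&D=\limsup_{T\to\infty}\frac1{TK\lambda}\sum_{t<T}E\|q(t)\|_1\\
\text{s.t.}\quad&\limsup_{T\to\infty}\frac1T\sum_{t<T}E[p_k(t)]\le1\ \text{ for all }k,\\
&\text{every block has error rate at most }\epsilon_{\max}.\label{eq:rel}
\end{align}
\end{subequations}
The optimal value is denoted by $D^*$.

All constants below, including a threshold $\delta_0\in(0,1)$, may depend on $U,\Gamma,\beta,\epsilon_{\max},A_{\max}$ and the law of the gains. They do not depend on $n$, $\bW$, $\nu$ or $\delta$. Define
\begin{equation}
H=\frac1K\sum_{i=1}^K\frac1{\sqrt{\omega_i+\delta}}=\left[(\bL+\delta\bI)^{-1/2}\right]_{kk}.
\end{equation}
Note that $H\ge1/\sqrt3$.

\section{Latency-Optimal Multicell Control}\label{sec:opt}
\subsection{Spectral Latency Lower Bound}
We first quantify the cost of moving service between users. Let $\mu_k$ be the expected amount of data that User $k$ delivers in a frame, given the past and the decisions for that frame.

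\begin{lemma}\label{lem:cost}
Under (A1)--(A3), for any powers and rates we can write $\mu=g\one+u-d$, where $d\ge0$ and
\begin{equation}
\|d\|_1+u^T\bL^{-1}u\le C\sum_k\left[g-\mu_k+s\nu(p_k-1)\right].\label{eq:cost}
\end{equation}
\end{lemma}
\begin{proof}
We split the effect of each power imbalance into an antisymmetric part, which moves service, and a symmetric part, which destroys it. The details are in Appendix~\ref{app:cost}.
\end{proof}

The right side of~\eqref{eq:cost} is therefore nonnegative, so no policy within the power budget sustains an arrival rate above $g$. The lemma covers arbitrary powers, including schedules that switch users off.

\begin{Theorem}[Latency Lower Bound]\label{thm:lower}
Under (A1)--(A3) and for $\delta\le\delta_0$, every policy that meets the power constraints has $D\ge cH/\sqrt\delta$, even without constraint~\eqref{eq:rel}. Every policy with $p(t)\equiv\one$ has $D\ge c/\delta$.
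\end{Theorem}
\begin{proof}
We smooth the queue vector at many spatial scales and apply a convex function at each scale. Decoding errors increase the resulting test function. Lemma~\ref{lem:cost} limits how fast any control can decrease it. See Appendix~\ref{app:lower}.
\end{proof}

A heuristic explains the form of the bound. Holding the $i$-th eigenmode of the backlog at amplitude $z_i$ takes a drift of order $1/z_i$. By Lemma~\ref{lem:cost}, this costs $1/(\omega_iz_i^2)$ in throughput. Minimizing the mean of $z_i^2$ with total cost $K\delta$ gives an amplitude of $\frac1K\sum_i(\delta\omega_i)^{-1/2}$. Modes with $\omega_i<\delta$ are better drained by the spare capacity itself.

\subsection{Order-Optimal Power Control}
Our policies always use the code rate $r^*$. The offered service is then $R_k=r^*1_k$. Its conditional mean is $S(\log\sigma_k)$, where
\[
S(v)=r^*\,\Prob[r^*\le v+\log(\Gamma\eta_k)].
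\]
Define the {\sl innovation}
\begin{equation}
\xi_k=A_k-\lambda-R_k+S(\log\sigma_k).
\end{equation}
Given the past, the innovations have mean zero and are independent across cells. They satisfy $|\xi_k|\le b$, where $b=A_{\max}+r^*$.

The policies clear their internal state every $T$ frames and do not read the queues. The arrivals and offered services of different {\sl epochs} are therefore i.i.d. Counting time from the start of an epoch, let
\begin{equation}
Y_k(t)=\sum_{t'<t}\left[A_k(t')-R_k(t')+\delta\right].\label{eq:Y}
\end{equation}
Each summand equals $\xi_k+g-S(\log\sigma_k)$.

\begin{lemma}\label{lem:epoch}
If such a policy satisfies $\rms{\max_{t\le T}|Y_k(t)|}\le\delta T/4$ for all $k$, then $D\le(A_{\max}+2\delta T)/\lambda$.
\end{lemma}
\begin{proof}
By~\eqref{eq:queue}, $q_k(t)-A_{\max}$ is at most the largest sum of $A_k-R_k$ over a possibly empty interval ending at Frame $t-1$. Let $Z_0$ be the maximum of $|Y_k|$ in the current epoch, and let $Z_1,Z_2,\dots$ be its values in the preceding epochs. Part of an epoch contributes at most $2Z_i$, and a whole epoch at most $2Z_i-\delta T$. Hence
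\[
q_k(t)\le A_{\max}+2Z_0+\delta T+\sup_{N\ge0}\sum_{i=1}^N(2Z_i-\delta T).
\]
Kingman's inequality~\cite{kingman} states that a random walk with step mean $-m<0$ and step variance $v$ has expected supremum at most $v/(2m)$. Here $m\ge\delta T/2$ and $v\le(\delta T)^2/4$, which gives the claim.
\end{proof}

Let $\theta$ be a small constant, and let $J$ be the largest integer with $16^J\delta\le1$. For $j=0,\dots,J$, set
\begin{align*}
\delta_j&=16^j\delta,& a_j&=4^j\theta\delta/H,\\
\bLa_j&=(\bL+\delta_j\bI)^{1/2},& h_j&=16b\sqrt{UH/a_j}.
\end{align*}
Let $T=\lceil64h_0/\delta\rceil$ and $\kappa=C_0\theta\min(1,\delta/\nu)$, with $C_0$ specified in Appendix~\ref{app:upper}.

\begin{definition}
{\sl Layered Spectral Power Control} (LSPC) keeps vectors $w^0,\dots,w^J,o\in\mathbb R^K$, which are set to zero every $T$ frames. In each frame it does the following.
\begin{enumerate}
\item Transmit at rate $r^*$ with powers $p=\exp(x-\kappa\one)$, where $x=\sum_jx^j$ and $x^j=(a_j/s)\bLa_j^{-1}w^j$.
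\item Replace each $w^j$ by $(\bI-a_j\bLa_j)w^j$.
\item For each $k$, add $\xi_k$ to $w^j_k$ for the smallest $j$ with $|w_k^j|\le h_j$. If there is no such $j$, add it to $o_k$.
\end{enumerate}
\end{definition}

Layer $0$ spreads innovations over the network slowly and cheaply. When it is full at some user, that user's innovations go to a smaller and faster layer. Faster layers lose more throughput, but they are used so rarely that the total loss converges.

\begin{Theorem}[Order-Optimal Control]\label{thm:upper}
Under (A1)--(A3), for a sufficiently small constant $\theta$ and $\delta\le\delta_0$, LSPC is feasible for~\eqref{eq:problem} and has $D\le CH/\sqrt\delta$.
\end{Theorem}
\begin{proof}
Layer $j$ is reached with probability at most $256^{-j}$. This keeps the throughput loss below a small fraction of $\delta$, so Lemma~\ref{lem:epoch} applies. See Appendix~\ref{app:upper}.
\end{proof}

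\begin{Theorem}[Spectral Latency Law]\label{thm:law}
Under (A1)--(A3) and for $0<\delta\le\delta_0$,
\[
D^*\asymp\frac1K\sum_{i=1}^K\frac1{\sqrt{\delta(\omega_i+\delta)}},
\]
uniformly in $n$, $\bW$ and $\nu$.
\end{Theorem}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

If $\nu$ is bounded below, then $D^*\asymp\delta^{-1/2}$, which is the Berry--Gallager order. If $\nu\le\delta$, we call the network {\sl interference-limited}. Even unlimited power then raises its capacity by only $O(\delta)$. The eigenvalue $\nu$ contributes the pooled-queue term $1/(K\delta)$, and the other eigenvalues give the cost of pooling.

\section{Decentralized Extension}\label{sec:dec}
LSPC needs the innovations of all users. We now let each user observe only its own arrivals and ACK/NACK bits. The layout enters through one number that is configured in advance:
\[
G=\frac1K\sum_{i=1}^K\frac1{\omega_i+\sqrt\delta}.
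\]
For a small constant $\theta$, let $\clip$ denote truncation to $[-\sqrt{\theta\delta},\sqrt{\theta\delta}]$. Set
\[
h=\frac{320\,Ub^2G\log(1/\delta)}{\sqrt{\theta\delta}},\quad a=\frac{\sqrt{\theta\delta}}h,\quad T=\left\lceil\frac{10h}\delta\right\rceil .
\]

\begin{definition}
Under {\sl ACK/NACK power control}, User $k$ keeps a counter $z_k$, which is set to zero every $T$ frames. It transmits at rate $r^*$ with power
\[
p_k=\exp\left(\clip(az_k)/s-2\theta\delta/s^2\right),
\]
and then adds $A_k-r^*1_k+0.99\,\delta$ to $z_k$.
\end{definition}

With constant arrivals, the counter takes one fixed step up after each NACK and another fixed step down after each ACK.

\begin{Theorem}[Decentralized Control]\label{thm:dec}
Under (A1)--(A3), for a sufficiently small constant $\theta$ and $\delta\le\delta_0$, ACK/NACK power control is feasible for~\eqref{eq:problem} and has
\[
D\le C\,G\log(1/\delta)/\sqrt\delta .
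\]
\end{Theorem}
\begin{proof}
Interference makes the counters follow a noisy heat equation with generator $-a\bL$. The resulting averaging keeps them below $h$ with high probability. See Appendix~\ref{app:dec}.
\end{proof}

\section{Planar and Linear Layouts}\label{sec:layouts}
Fix $w_0>0$, on which the constants in this section may also depend. In a {\sl planar network}, the cells form a $\sqrt n\times\sqrt n$ torus and $\bW$ is translation invariant. Adjacent cells along both axes have $W_{\ell\ell'}\ge w_0$, and the other entries are arbitrary. This includes hexagonal layouts, and $n=1$ is a single cell. In a {\sl linear network}, $n\ge3$ cells form a ring. Only adjacent cells interfere, with a common gain of at least $w_0$.

\begin{corollary}
Assume (A1)--(A3) and $\delta\le\delta_0$. A planar network has
\[
D^*\asymp\frac1{\sqrt\delta}+\frac1{K\sqrt{\delta(\nu+\delta)}}.
\]
If moreover $K\ge\delta^{-1/2}$ or $\nu\le\delta$, then ACK/NACK power control has $D\le C\log^2(1/\delta)D^*$. A linear network with $\nu\le\delta$ has
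\[
D^*\asymp\frac{\log\min(n,1/\delta)}{\sqrt\delta}+\frac1{K\delta}.
\]
\end{corollary}
\begin{proof}
The spectrum of $\bL$ consists of $K-n$ ones and the spectrum of $\bI-\bW$. In the plane, the Fourier mode $\zeta\in\mathbb Z^2\cap(-\sqrt n/2,\sqrt n/2]^2$ has eigenvalue at least $\nu+c\|\zeta\|^2/n$, and the zero mode has eigenvalue $\nu$. The nonzero modes contribute at most $Cn^{-1/2}\sum_{\zeta\neq0}\|\zeta\|^{-1}\le C$ to $H$. They contribute at most $C\sum_{\zeta\ne0}(\|\zeta\|^2+n\sqrt\delta)^{-1}\le C\log(1/\delta)$ to $G$. The zero mode contributes at most $1/(K\sqrt\delta)$ to $G$, which is at most $CH$ under either stated condition.

On the ring, Mode $i$ with $|i|\le n/2$ has $\omega+\delta\asymp\delta+i^2/n^2$. Finally, $\sum_{1\le i\le n/2}(i^2+n^2\delta)^{-1/2}\asymp\log\min(n,1/\delta)$.
\end{proof}

In a planar network, the familiar $1/\delta$ growth can thus appear only when $\delta$ is of order $K^{-2}$ or smaller. Coupling to adjacent cells already achieves the best order, and longer-range interference changes only the constant. On a long interference-limited line, Theorem~\ref{thm:dec} gives only $O(\delta^{-3/4}\log(1/\delta))$. We do not know the best decentralized order there.

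\section{Conclusion}\label{sec:con}
For homogeneous networks in the outage model, the minimum latency near capacity is determined up to constants by the spectrum of the interference Laplacian. Small power variations let users share service. In large planar networks this reduces latency from order $1/\delta$ to order $\delta^{-1/2}$, and each user's own ACK/NACK bits recover the gain up to logarithmic factors. Sharp constants, irregular layouts and asymmetric interference remain open.

\appendices
\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
{\sl Step 1: Goodput.} By (A2), the function
\[
(r,v)\mapsto\log r+\log\Prob[r\le v+\log(\Gamma\eta_k)]
\]
is concave. At $(r^*,0)$ its $r$-derivative is zero, so its $v$-derivative is $1/r^*$. In particular $S'(0)=s$. The tangent plane and $\beta r^*\ge1$ give
\begin{equation}
\mu_k\le g\,\sigma_k^{1/r^*}\le g+s(\sigma_k^\beta-1)/\beta.\label{eq:tangent}
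\end{equation}
We use no other property of $\mu$. The right side is continuous in $p$ because $\nu>0$, and~\eqref{eq:cost} keeps $u$ and $d$ bounded. By taking limits, it suffices to treat $p>0$.

{\sl Step 2: Within a cell.} Let $X_\ell=m_\ell/(\nu+\sum_{\ell'}W_{\ell\ell'}m_{\ell'})$. Then $X_\ell^\beta\le\beta^{-\beta}<3/2$. For $k$ in Cell $\ell$, put $z_k=(p_k/m_\ell)^\beta$, and let $\bar z$ and $v$ be the mean and variance of $z_k$ over the cell. Since $2\beta\le1$, Jensen's inequality gives $\bar z^2+v\le1$. Hence $\bar z\le1-v/2$. With $\alpha_k=X_\ell^\beta(z_k-\bar z)$,
\begin{equation}
\sigma_k^\beta=X_\ell^\beta z_k\le X_\ell^\beta+\alpha_k-\frac1{3U}\sum_{k'\in\ell}\alpha_{k'}^2 .\label{eq:incell}
\end{equation}

{\sl Step 3: Between cells.} Define the bounded smooth function
\[
\psi(x)=\frac{(\beta+(1-\beta)e^{-x})^{-\beta}-1}{\beta(1-\beta)} .
\]
Put $m_0=1$ and $x_{\ell\ell'}=\log(m_\ell/m_{\ell'})$. The number $1/X_\ell$ is a convex combination of $\beta+(1-\beta)e^{-x_{\ell\ell'}}$ over $\ell'=0,\dots,n$. The weights, multiplied by $1-\beta$, are $\nu$ for $\ell'=0$, $W_{\ell\ell}-\beta$ for $\ell'=\ell$, and $W_{\ell\ell'}$ otherwise. By Jensen's inequality and $\psi(0)=0$,
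\begin{equation}
\frac{X_\ell^\beta-1}\beta\le\nu f_\ell+\sum_{\ell'\ge1}W_{\ell\ell'}\psi(x_{\ell\ell'}),\label{eq:between}
\end{equation}
where $f_\ell=\psi(\log m_\ell)$.

Let $\psi_e$ and $\psi_o$ be the even and odd parts of $\psi$. We claim that
\begin{equation}
\psi_e\le-c\psi_o^2,\qquad m_\ell-1-f_\ell\ge cf_\ell^2.\label{eq:strict}
\end{equation}
Let $\phi(x)=\log(\beta+(1-\beta)e^x)$ and $x_0=\log\frac{1-\beta}\beta\ge0$. Then
\[
\phi'(x)+\phi'(-x)=1+\frac{\sinh x_0}{\cosh x_0+\cosh x}\le2(1-\beta).
\]
So $(1+\beta)[\phi(x)-\phi(-x)]<2x$ for $x>0$, and therefore
\[
2\psi_e'(x)=e^{-x-(1+\beta)\phi(-x)}-e^{x-(1+\beta)\phi(x)}<0 .
\]
Also $\psi_e''(0)=-\beta^2$. Thus $-\psi_e(x)\ge c\min(x^2,1)$, which gives the first claim. For the second, the function $m\mapsto\psi(\log m)$ is bounded and strictly concave. At $m=1$ it has value $0$, slope $1$ and a negative second derivative. Its distance below the tangent is therefore at least $c\min((m-1)^2,1)$, as required.

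{\sl Step 4: Decomposition.} Let $f_{\ell\ell'}=\psi_o(x_{\ell\ell'})=-f_{\ell'\ell}$. For $k$ in Cell $\ell$, set
\[
u_k=s\Big[\alpha_k/\beta+\nu f_\ell+\sum_{\ell'\ge1}W_{\ell\ell'}f_{\ell\ell'}\Big],
\]
and let $d=g\one+u-\mu$. By~\eqref{eq:tangent}--\eqref{eq:strict},
\[
d_k\ge c\sum_{k'\in\ell}\alpha_{k'}^2+c\sum_{\ell'}W_{\ell\ell'}f_{\ell\ell'}^2\ge0 .
\]
Since $\sum_ku_k=s\nu U\sum_\ell f_\ell$, the sum on the right of~\eqref{eq:cost} equals
\[
\|d\|_1+s\nu U\sum_\ell(m_\ell-1-f_\ell).
\]
It is therefore at least $\|d\|_1$, and also at least $cZ$, where
\[
Z=\|\alpha\|^2+\sum_{\ell,\ell'}W_{\ell\ell'}f_{\ell\ell'}^2+\nu\sum_\ell f_\ell^2.
\]

It remains to show that $u^T\bL^{-1}u\le CZ$. For $y\in\mathbb R^K$, let $\bar y_\ell$ be its cell means and $\tilde y$ its deviations from those means. Then
\begin{align*}
y^T\bL y&=\|\tilde y\|^2+\frac U2\sum_{\ell,\ell'} W_{\ell\ell'}(\bar y_\ell-\bar y_{\ell'})^2+U\nu\|\bar y\|^2,\\
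\frac{y^Tu}s&=\frac{\tilde y^T\alpha}\beta+\frac U2\sum_{\ell,\ell'} W_{\ell\ell'}f_{\ell\ell'}(\bar y_\ell-\bar y_{\ell'})+U\nu\sum_\ell f_\ell\bar y_\ell .
\end{align*}
Cauchy--Schwarz gives $(y^Tu)^2\le CZ\,y^T\bL y$. Take $y=\bL^{-1}u$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Assume $D<\infty$. Then $E\|q(T)\|_1$ is bounded along some sequence $T\to\infty$, and all $o(1)$ terms refer to this sequence. Write $\Av[X]=\frac1T\sum_{t<T}E[X(t)]$.

The increment $\Delta=q(t+1)-q(t)$ has conditional mean
\[
\lambda\one-\mu=-\delta\one-u+d.
\]
Summing the increments gives $\Av[\sum_k(g-\mu_k)]=K\delta+o(1)$. By Lemma~\ref{lem:cost} and the power constraints,
\begin{equation}
\Av\left[\|d\|_1+u^T\bL^{-1}u\right]\le CK\delta+o(1).\label{eq:budget}
\end{equation}

{\sl Step 1: Test function.} Let $h=8\lambda D+2$, so that
\begin{equation}
\Av\|q\|_1\le Kh/8+o(1).\label{eq:mass}
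\end{equation}
Define $\Phi(z)=z^2/(2h)$ for $|z|\le h$, and $\Phi(z)=|z|-h/2$ otherwise. In this appendix, $J$ is the integer with $1/\delta\le4^J<4/\delta$. Set
\[
\bP_j=e^{-4^j\bL},\quad V_j=\sum_k\Phi((\bP_jq)_k),\quad V=\sum_{j=0}^J2^jV_j .
\]
For $t\ge0$, the matrix $e^{-t\bL}$ is symmetric and nonnegative, with equal row sums at most one. With $\varphi_j=\Phi'(\bP_jq)\in[0,1]^K$,
\begin{equation}
\nabla V=\sum_j2^j\bP_j\varphi_j,\qquad0\le\nabla V\le4\delta^{-1/2}\one.\label{eq:grad}
\end{equation}

{\sl Step 2: Energy of the gradient.} We show that
\begin{equation}
\nabla V^T\bL\nabla V\le C(K+\|q\|_1/h),\label{eq:energy}
\end{equation}
with no dependence on $J$. Since $\Phi$ is convex and $\Phi'$ is $(1/h)$-Lipschitz,
\[
\Phi(y)-\Phi(z)-\Phi'(z)(y-z)\ge\tfrac h2[\Phi'(y)-\Phi'(z)]^2 .
\]
Note that $\bP_{j+1}=\bP_j^3\bP_j$, and let $\vartheta$ be the row sum of $\bP_j^3$. Take $z=(\bP_{j+1}q)_k$. Average the inequality over $y=(\bP_jq)_{k'}$ with weights $(\bP_j^3)_{kk'}$, and $y=0$ with weight $1-\vartheta$. The linear term vanishes. Sum over $k$, and add $1-\vartheta$ times the inequality $V_j\ge\frac h2\|\varphi_j\|^2$. This gives
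\begin{equation}
\|\varphi_j\|^2-2\varphi_{j+1}^T\bP_j^3\varphi_j+\|\varphi_{j+1}\|^2\le\tfrac2h(V_j-V_{j+1}).\label{eq:tele}
\end{equation}

Fix one vector of an orthonormal eigenbasis of $\bL$, with eigenvalue $\omega$. Let $y_j$ be the coordinate of $\varphi_j$ along it, and let $\tau_j=e^{-3\cdot4^j\omega}$. Its contribution to the left side of~\eqref{eq:tele} is
\[
\Xi_j=(1-\tau_j)(y_j^2+y_{j+1}^2)+\tau_j(y_j-y_{j+1})^2,
\]
which is at least $(y_j-y_{j+1})^2/2$. Put $\Xi=\sum_{j<J}\Xi_j$.

Let $j^*$ be the largest $j\le J$ with $4^j\omega\le2$. If $j^*<J$, then $4^{j^*}\omega>1/2$ and $\tau_{j^*}<e^{-3/2}$. So in all cases $y_{j^*}^2\le C\Xi+y_J^2$. Moreover,
\begin{align*}
|y_j|&\le|y_{j^*}|+\sqrt{2|j-j^*|\,\Xi},\\
\sqrt\omega\,2^je^{-4^j\omega}&\le C2^{-|j-j^*|}.
\end{align*}
Consequently,
\[
\omega\Big(\sum_j2^je^{-4^j\omega}y_j\Big)^2\le C(\Xi+y_J^2).
\]
Sum over the eigenbasis. By~\eqref{eq:tele}, the terms $\Xi$ add up to at most $2V_0/h\le2\|q\|_1/h$. The terms $y_J^2$ add up to at most $K$. This proves~\eqref{eq:energy}.

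{\sl Step 3: Decoding errors cannot be avoided.} Call a cell {\sl good} in a frame if all its users have $\mu_k\ge g/2$. Let $N$ be the number of users outside good cells. If $\mu_k<g/2$, then $d_k>g/4$ or $|u_k|>g/4$. Since $\|u\|^2\le2u^T\bL^{-1}u$, the bound~\eqref{eq:budget} gives $\Av[N]\le K/4+o(1)$ for small $\delta_0$.

Consider a user in a good cell. Its payload $\min(q_k,r_k)$ is at least $g/2$. We always have $\sigma_k\le U/\beta$, and $\log\eta_k$ has exponentially bounded tails by log-concavity. Hence $\mu_k\ge g/2$ forces $r_k\le C$, and the success probability is at least $c$. The decoding threshold $e^{r_k}/(\Gamma\sigma_k)$ for $\eta_k$ thus lies in a fixed compact subset of $(0,\infty)$.

By the density bound in (A2), the variance of $1_k$ given the other gains then has expectation at least $c$. For any coefficients $\gamma_k$, the variance of $\sum_{k\in\ell}\gamma_k1_k$ over a good cell is therefore at least $c\max_k\gamma_k^2\ge(c/U)\sum_k\gamma_k^2$.

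Let $\zeta=(\bP_j\Delta)_k$. Condition also on the arrivals and on the gains outside good cells. Then $\zeta$ ranges over an interval of length at most $C$. Either this interval misses $(-1,1)$, or $|\zeta|\le C+1$. In both cases $E[\min(\zeta^2,1)]\ge c\Var\zeta$. Independence across cells gives
\begin{equation}
E[\min(\zeta^2,1)]\ge c\sum_{k'\text{ in good cells}}(\bP_j)_{kk'}^2 .\label{eq:noise}
\end{equation}

{\sl Step 4: Drift.} For $0\le z\le h/2$,
\[
\Phi(z+\zeta)-\Phi(z)-\Phi'(z)\zeta\ge\min(\zeta^2,1)/(2h).
\]
For other $z$ the left side is nonnegative. Let $N_j$ count the users with $(\bP_jq)_k>h/2$. By~\eqref{eq:mass}, $\Av[N_j]\le K/4+o(1)$.

Every row and column of $\bP_j$ has squared norm $\varrho_j=\frac1K\sum_ie^{-2\cdot4^j\omega_i}$. By~\eqref{eq:noise}, the conditional drift of $V$ is at least
\[
\nabla V^T(-\delta\one-u+d)+\frac ch\sum_j2^j\varrho_j(K-N-N_j).
\]
Keep only the term $j=j^*$ for each eigenvalue. Since $4^{j^*}\ge1/[2(\omega+\delta)]$, this gives $\sum_j2^j\varrho_j\ge cH$.

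By~\eqref{eq:grad}, $\nabla V^Td\ge0$ and $\delta\nabla V^T\one\le4K\sqrt\delta$. By Cauchy--Schwarz, \eqref{eq:budget}, \eqref{eq:mass} and~\eqref{eq:energy},
\[
\Av[\nabla V^Tu]\le CK\sqrt\delta+o(1).
\]
The average drift is $o(1)$, because $0\le V\le2^{J+1}\|q\|_1$. Hence $cKH/h\le CK\sqrt\delta$, that is, $8\lambda D+2\ge cH/\sqrt\delta$. As $H\ge1/\sqrt3$ and $\lambda\le g$, the first claim follows for small $\delta_0$.

If $p\equiv\one$, then $\mu\le g\one$ and we may take $u=0$. Steps 3 and 4 with $V=\sum_k\Phi(q_k)$ give $cK/h\le K\delta$. This proves the second claim.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Until $\theta$ is fixed in Step 4, the constants $C$ depend on neither $\theta$ nor $\kappa$.

{\sl Step 1: Linearization.} Define the local energy
\[
\mathcal E_k(y)=\nu y_k^2+\sum_{k'}B_{kk'}(y_k-y_{k'})^2 .
\]
If $p=e^y$ and $\|y\|_\infty\le1$, then
\[
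1/\sigma_k=\nu e^{-y_k}+\sum_{k'}B_{kk'}e^{y_{k'}-y_k}.
\]
This lies in $[e^{-2},e^2]$ and differs from $1-(\bL y)_k$ by at most $C\mathcal E_k(y)$. Also $(\bL y)_k^2\le\mathcal E_k(y)$. The function $S$ is twice continuously differentiable, with $S(0)=g$ and $S'(0)=s$. Hence
\begin{equation}
|S(\log\sigma_k)-g-s(\bL y)_k|\le C\mathcal E_k(y).\label{eq:lin}
\end{equation}

{\sl Step 2: Deterministic bounds.} Expand $((1+\delta_j)\bI-\bB)^{\pm1/2}$ in binomial series. This shows that $\bLa_j$ has nonpositive off-diagonal entries. It also shows that $\bLa_j^{-1}$ is nonnegative, with row sums $(\nu+\delta_j)^{-1/2}$.

For small $\delta_0$ we have $a_j\le\sqrt{3\delta}\le1/2$, and the eigenvalues of $\bLa_j$ are at most $\sqrt3$. So $\bQ_j=\bI-a_j\bLa_j$ is nonnegative, with row sums at most one and eigenvalues in $[0,1)$.

Multiplication by $\bQ_j$ cannot increase the maximum norm. An innovation is added only to an entry of size at most $h_j$. Since $h_j=2^{-j}h_0\ge\delta^{1/4}h_0\ge b$, induction gives $\|w^j\|_\infty\le2h_j$. Therefore
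\begin{equation}
\|x\|_\infty\le\frac2s\sum_j\frac{a_jh_j}{\sqrt{\delta_j}}\le C\sqrt\theta\sum_j2^{-j}\le C\sqrt\theta.\label{eq:xinf}
\end{equation}

{\sl Step 3: Moment bounds.} Let $\chi_k^j(t)$ indicate that $\xi_k(t)$ goes to Layer $j$. It is determined before Frame $t$, and
\[
w^j(t)=\sum_{t'<t}\bQ_j^{t-1-t'}\big(\chi^j_k(t')\xi_k(t')\big)_{k\le K}.
\]
Grouped by frame and then by cell, the terms are martingale differences. Within a cell we use Cauchy--Schwarz, at the cost of a factor $U$. We also use $\sum_{i\ge0}\bQ_j^{2i}\preceq(a_j\bLa_j)^{-1}$ and $(\bLa_j^{-1})_{kk}\le H$.

Let $\pi_j$ be the largest probability, over $k$ and $t$, that Layers $0,\dots,j-1$ all refuse $\xi_k(t)$, with $\pi_0=1$. Then
\[
E[(\bQ_jw^j)_k^2]\le Ub^2\pi_jH/a_j=\pi_jh_j^2/256 .
\]
Chebyshev's inequality gives $\pi_{j+1}\le\pi_j/256$. Hence $\pi_j\le256^{-j}$ and $\pi_{J+1}\le\delta^2$.

In the same way, $E[(x_k^j)^2]\le C\pi_ja_j(\bLa_j^{-3})_{kk}\le C\pi_ja_jH/\delta_j$. Thus
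\begin{equation}
\delta_j\rms{x_k^j}\le C2^{-j}\sqrt\theta\,\delta.\label{eq:x2}
\end{equation}

Next we bound the energy. The coefficient vectors of the innovations in $x^j$ are the columns $v$ of the matrices $(a_j/s)\bLa_j^{-1}\bQ_j^i$ for $i\ge0$. The matrix $\bF=\sum_vvv^T$ is a function of $\bL$, and $\bF\preceq(a_j/s^2)\bLa_j^{-3}$. Because its diagonal is constant,
\begin{align*}
\sum_v\mathcal E_k(v)&=(2-\nu)F_{kk}-2(\bB\bF)_{kk}\\
&\le2(\bL\bF)_{kk}\le2a_jH/s^2 .
\end{align*}
Burkholder's inequality~\cite{burk} states that martingale differences $Z_i$ in a Euclidean space satisfy $E\|\sum Z_i\|^4\le CE(\sum\|Z_i\|^2)^2$, with an absolute constant. Apply it to the Euclidean seminorm $\mathcal E_k^{1/2}$. Writing $\chi_v$ for the indicator that multiplies $v$,
\begin{align*}
E[\mathcal E_k(x^j)^2]&\le CE\Big(\sum_v\mathcal E_k(v)\chi_v\Big)^2\\
&\le C\pi_j(a_jH)^2\le C16^{-j}(\theta\delta)^2 .
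\end{align*}
Take fourth roots and sum over $j$ by Minkowski's inequality. This gives
\begin{equation}
\rms{\mathcal E_k(x)}\le C\theta\delta.\label{eq:e2}
\end{equation}

{\sl Step 4: Feasibility and latency.} By~\eqref{eq:xinf} and~\eqref{eq:e2}, there is a constant $C_0$ such that $E[x_k^2]\le C_0\theta\min(1,\delta/\nu)$. This defines $\kappa$. Since $E[x_k]=0$ and $|x_k|\le1$ for small $\theta$,
\[
E[p_k]\le e^{-\kappa}(1+E[x_k^2])\le1.
\]
All powers lie within a factor $e^{C\sqrt\theta}$ of one. By (A3) and continuity, constraint~\eqref{eq:rel} holds for small $\theta$.

In each frame, $\sum_jw^j+o$ changes by $\xi-s\sum_j(\bL+\delta_j\bI)x^j$. Comparing with~\eqref{eq:Y},
\[
Y(t)=\sum_jw^j(t)+o(t)+\sum_{t'<t}e(t'),
\]
where
\[
e_k=s\sum_j\delta_jx_k^j+s(\bL x)_k+g-S(\log\sigma_k).
\]
Apply~\eqref{eq:lin} with $y=x-\kappa\one$. Together with~\eqref{eq:x2}, \eqref{eq:e2} and $\nu\kappa\le C_0\theta\delta$, it gives $\rms{e_k}\le C\sqrt\theta\,\delta$.

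The process $o_k$ is a martingale with $E[o_k(T)^2]\le b^2T\delta^2$. By Doob's inequality,
\[
\rms{\max_{t\le T}|Y_k(t)|}\le4h_0+2b\delta\sqrt T+C\sqrt\theta\,\delta T .
\]
The first term is at most $\delta T/16$. Fix $\theta$ so that the last is at most $\delta T/8$. Then choose $\delta_0$ so that the second is at most $\delta T/16$ and $\lambda\ge g/2$. Lemma~\ref{lem:epoch} gives $D\le Ch_0\le CH/\sqrt\delta$.

\section{Proof of Theorem~\ref{thm:dec}}\label{app:dec}
All log-powers have size at most $C\sqrt{\theta\delta}$, so~\eqref{eq:rel} holds for small $\delta_0$. By~\eqref{eq:lin}, $S(\log\sigma_k)$ differs from $g+(\bL\clip(az))_k$ by at most $C\theta\delta$. Fix $\theta\le1/121$ so that this error is at most $\delta/100$. Within an epoch,
\[
z(t+1)=z(t)-\bL\clip(az(t))+\xi(t)+e(t),
\]
where $e_k(t)\in[-\delta/50,0]$. Since $1/3\le G\le\delta^{-1/2}$, for small $\delta_0$ we have
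\[
a\le1/2,\quad\delta T\le11h,\quad aT\le\delta^{-1/2},\quad T\le\delta^{-3}.
\]

{\sl Step 1: The unclipped recursion.} With the same $\xi$ and $e$, let $\hat z(0)=0$ and
\[
\hat z(t+1)=(\bI-a\bL)\hat z(t)+\xi(t)+e(t).
\]
The matrix $\bI-a\bL$ is nonnegative with row sums at most one. So $e$ contributes an amount in $[-h/4,0]$ to $\hat z_k(t)$, and $E[\hat z_k(t)]\le0$.

The contribution of $\xi$ is a sum of martingale differences, indexed by frame and cell. The squares of their deterministic bounds add up to at most
\[
\frac{Ub^2}K\sum_i\min\Big(T,\frac1{a\omega_i}\Big)\le\frac{2Ub^2G}a=\frac{h^2}{160\log(1/\delta)} .
\]
The Azuma--Hoeffding inequality at level $h/2$ gives $\Prob[|\hat z_k(t)|>h]\le2\delta^{20}$. Let $\rho_k=(|\hat z_k|-h)^+$. Since $|\hat z_k|\le CT$, we get $E[\rho_k(t)]\le CT\delta^{20}$.

{\sl Step 2: The effect of clipping.} The map $z\mapsto z-\bL\clip(az)$ multiplies the difference of two arguments by $\bI-a\bL\mathbf\Theta$, where $\mathbf\Theta$ is diagonal with entries in $[0,1]$. This matrix is nonnegative with column sums at most one. The map is therefore nonexpansive in $\|\cdot\|_1$. Also $|a\hat z_k-\clip(a\hat z_k)|=a\rho_k$. Hence
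\[
\|z(t)-\hat z(t)\|_1\le2a\sum_{t'<t}\|\rho(t')\|_1 .
\]
By (A1) and (A2), the pair $(z_k,\hat z_k)$ has the same law for all users. So $E|z_k(t)-\hat z_k(t)|\le CT^2\delta^{20}$, for any network size.

{\sl Step 3: Latency and power.} Since $|z_k|\le CT$,
\[
E\Big[\max_{t\le T}\big((|z_k(t)|-h)^+\big)^2\Big]\le CT^4\delta^{20}\le1 .
\]
As $Y_k(t)=z_k(t)+t\delta/100$,
\[
\rms{\max_{t\le T}|Y_k(t)|}\le h+1+\delta T/100\le\delta T/4 .
\]
Lemma~\ref{lem:epoch} gives $D\le Ch$, which is the stated bound.

Finally,
\[
E[\clip(az_k)]\le aE\left[\hat z_k+\rho_k+|z_k-\hat z_k|\right]\le C\delta^{14}.
\]
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
E[p_k]\le e^{-2\theta\delta/s^2}\left(1+C\delta^{14}+\theta\delta/s^2\right)\le1
\]
for small $\delta_0$. The policy is therefore feasible.

\end{document}
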